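# A Short Proof of the Termination Bound for Unit Decommitment

Claude

*Autonomous unpublished manuscript*

Abstract–**This paper gives a short proof of the termination theorem of Tseng, Oren, Svoboda and Johnson for their unit decommitment algorithm. Under any selection rule, no unit is selected twice, so the number of iterations is at most the number of units. As in the original theorem, fuel costs are convex, outputs are nonnegative, there are no ramp or network constraints, and redispatch costs are evaluated exactly. The proof forms two weighted averages of a pair of dispatches and applies the definition of convexity. It uses no multipliers, derivatives or monotonicity of dispatch solutions.**

Keywords: Unit commitment, Unit decommitment, Economic dispatch, Supermodularity.

## I Introduction

Unit commitment is the problem of deciding which generators to run in each hour so that demand and reserve requirements are met at least cost. Its classical methods include dynamic programming and Lagrangian relaxation [1, 3]. A feasible schedule found by such a method may keep more units on-line than is economical.

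Li, Johnson and Svoboda [6] proposed starting with all available units on-line and withdrawing them one at a time. Tseng, Oren, Svoboda and Johnson [10] gave a decommitment algorithm that starts from any feasible schedule. Each iteration selects a unit and turns it off in the best possible set of hours. Their main result [10, Theorem 3] is that no unit is selected twice. Their argument follows marginal prices, unit fuel costs and redispatch costs through the iterations. Tseng, Li and Oren [9] later reported the same iteration bound for a related method.

In this paper the theorem is derived from one inequality, the supermodularity of the dispatch cost as a function of the set of on-line units. Inequalities of this kind are known for electricity auctions. Sessa, Walton and Kamgarpour [7, Theorem 3] prove one for discrete bids, after first showing that optimal allocations are monotone. Karaca, Sessa, Walton and Kamgarpour [5, Theorem 5] treat continuous convex bids through polymatroid optimization (see also [4]).

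Here the inequality is proved directly, with minimum output levels included, by averaging two dispatches. This device is the textbook way to show that a convex function has increasing increments, and related convex combinations are used in [2]. The final comparison of two optimal choices is the standard one of monotone comparative statics [8]. The contribution is the observation that these two elementary steps prove the whole theorem. No result from the references is assumed.

Section II describes the model. Section III states the algorithm and proves the theorem. Section IV shows that the bound can fail when redispatch costs are approximated. Section V compares the proof with earlier arguments, and Section VI concludes.

## II Problem formulation

There are units $i=1,\dots,I$ and hours $t=1,\dots,T$. The notation is as follows.

$u_i=(u_{i1},\dots,u_{iT})\in\{0,1\}^T$ : the on/off sequence of unit $i$

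$\mathcal U_i$ : the sequences allowed by the initial state and minimum up/down times of unit $i$

$J_t(u)=\{i \mid u_{it}=1\}$ : the on-line units in hour $t$ under the commitment $u=(u_1,\dots,u_I)$

$p_i^{\min},\,p_i^{\max}$ : the output limits of unit $i$ when on-line, with $0\le p_i^{\min}\le p_i^{\max}$

$D_t,\,R_t$ : the demand and the required spinning capacity in hour $t$

Inequalities between vectors are componentwise. The commitment obtained from $u$ by giving unit $j$ the sequence $w$ is written $(w,u_{-j})$.

### II.1 Model of cost function

The fuel cost $C_i$ is any continuous convex function on $[p_i^{\min},p_i^{\max}]$. The total startup cost $S_i(u_i)$ is any real function of the sequence $u_i$. These include the quadratic fuel costs and exponential startup costs of [10].

### II.2 Economic dispatch

A *dispatch* of a set $J$ of units in hour $t$ is a vector $(p_i)_{i\in J}$ that respects the output limits and sums to $D_t$. Let $edp(J,t)$ be the least value of $\sum_{i\in J}C_i(p_i)$ over such vectors, or $+\infty$ if there are none. The total cost of a commitment is

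$$F(u)=\sum_{t=1}^T edp(J_t(u),t)+\sum_{i=1}^I S_i(u_i). \tag{1}$$

A commitment $u$ is *feasible* if $F(u)$ is finite, $u_i\in\mathcal U_i$ for all $i$, and

$$\sum_{i\in J_t(u)}p_i^{\max}\ge R_t,\qquad t=1,\dots,T. \tag{2}$$

## III Unit decommitment method

Let $u$ be feasible. A *candidate* for unit $j$ is a sequence $w\in\mathcal U_j$ such that $w\le u_j$ and $(w,u_{-j})$ satisfies (2). The subproblem of unit $j$ is

$$(P_j)\qquad \text{minimize } F(w,u_{-j}) \text{ over all candidates } w.$$

**Generic unit decommitment algorithm** [10]

Data: A feasible commitment $u$.

Step 1: Solve $(P_j)$ for each unit $j$. Stop if no optimal value is below $F(u)$.

Step 2: Select any unit $j$ whose optimal value is below $F(u)$. Replace $u_j$ by any minimizer of $(P_j)$, redispatch, and return to Step 1. ■

An *iteration* is one execution of Step 2. Each iteration keeps $u$ feasible and turns no unit on.

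In [10] the same algorithm is written in terms of costs charged to unit $j$. To see the equivalence, let $c_t$ be the current fuel cost of unit $j$ in hour $t$ (zero if it is off), and let

$$\delta_t=edp(J_t(u)\setminus\{j\},t)-edp(J_t(u),t).$$

The objective in [10] charges $c_t$ when $w_t=1$ and $\Delta C_j=c_t+\delta_t$ when $w_t=0$, and it adds $S_j(w)$. It is compared with the unit's current cost $\sum_t c_t+S_j(u_j)$. The difference is

$$\sum_{t:\,w_t=0}\delta_t+S_j(w)-S_j(u_j)=F(w,u_{-j})-F(u),$$

so the two descriptions have the same minimizers and the same savings.

### III.1 Convergence analysis

**Lemma 1** In the model of Section II, for every hour $t$ and all pairwise disjoint sets of units $M,A,B$,

$$edp(M\cup A,t)+edp(M\cup B,t)\le edp(M\cup A\cup B,t)+edp(M,t). \tag{3}$$

**Proof.** Assume the right side is finite, and let $p$ and $q$ be optimal dispatches of $M\cup A\cup B$ and $M$. Let $a,b\ge0$ be the total outputs of $A$ and $B$ under $p$. Choose $\theta\in[0,1]$ with $a=\theta(a+b)$, so that $b=(1-\theta)(a+b)$. For $i\in M$ put

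$$r_i=\theta p_i+(1-\theta)q_i,\qquad s_i=(1-\theta)p_i+\theta q_i .$$

These values respect the output limits. The units of $M$ produce $D_t-(a+b)$ under $p$ and $D_t$ under $q$, so they produce $D_t-a$ under $r$ and $D_t-b$ under $s$. Hence $r$ together with $(p_i)_{i\in A}$ is a dispatch of $M\cup A$, and $s$ together with $(p_i)_{i\in B}$ is a dispatch of $M\cup B$. By convexity,

$$C_i(r_i)+C_i(s_i)\le C_i(p_i)+C_i(q_i),\qquad i\in M,$$

so these two dispatches together cost no more than $p$ and $q$. ■

**Theorem 2** ([10, Theorem 3]) In the model of Section II, the generic unit decommitment algorithm selects each unit at most once, for every feasible starting commitment and all choices in Step 2. It therefore stops after at most $I$ iterations.

**Proof.** Suppose unit $j$ is selected more than once. Let $(v,y)$ and $(w,z)$ be the commitments just after its first and second selections, where $v,w$ are the sequences of unit $j$ and $y,z$ are those of the other units. Both commitments are feasible, $w\le v$, and $z\le y$.

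The sequence $w$ was already a candidate at the first selection, because $w\in\mathcal U_j$, $w\le v$, and $(w,y)\ge(w,z)$ satisfies (2). That selection chose $v$, and the second selection strictly improved $(v,z)$ to $(w,z)$. Thus

$$F(v,y)\le F(w,y),\qquad F(w,z)<F(v,z). \tag{4}$$

In each hour $t$, apply Lemma 1 with

$$M=J_t(w,z),\qquad A=J_t(v,z)\setminus M,\qquad B=J_t(w,y)\setminus M.$$

These sets are disjoint, since $A\subseteq\{j\}$ and $j\notin B$, and their union is $J_t(v,y)$. Sum over $t$ and add the startup costs, which are the same on both sides. This gives

$$F(v,z)+F(w,y)\le F(v,y)+F(w,z)<\infty,$$

which contradicts (4). ■

**Remark** The first selection entered the proof only through the fact that $v$ minimized $(P_j)$. So a unit that offers no saving when it is examined will never offer one later. A single pass through the units in any order, solving $I$ subproblems and accepting each improvement, therefore reaches a commitment at which the algorithm stops.

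## IV Approximate methods

Theorem 2 concerns exact redispatch costs. A separate statement, given without proof as Theorem 5 of [10], asserts the bound $I$ for two estimates of $\Delta C_j$. The first order estimate is not treated here. The other estimate passes the output of the withdrawn unit to the remaining on-line units, filling them in increasing order of their quadratic cost coefficients. For this estimate, with an arbitrary selection rule, the bound can fail.

Take $I=4$, $T=2$ and $D_t=R_t=5$. All units have output limits $[1,10]$, minimum up/down times of one hour, and no startup costs. Let

$$C_1(p)=C_2(p)=20p+2p^2,\qquad C_3(p)=100p,\qquad C_4(p)=p^2.$$

Start with all units on-line in both hours, except that unit 3 is off in hour 1. While unit 4 is on-line, its marginal cost is at most 10, so every other on-line unit is dispatched at output 1. Withdrawing unit 1 or 2 for an hour then removes a fuel cost of 22, and withdrawing unit 3 removes a fuel cost of 100.

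If unit 3 remains on-line, it has first priority and the estimated replacement cost is 100. Otherwise unit 4 takes the output, at a cost of at most $5^2-4^2=9$. The algorithm may therefore select unit 1 and then unit 2, each of which is turned off in hour 1 only. It may next select unit 3, and then units 1 and 2 again for hour 2. This makes five iterations with four units.

## V Discussion

The comparison below is with the memorandum version of [10]. The proofs in its journal version and in [9] were not available for comparison.

The argument in [10] starts from the marginal cost conditions of economic dispatch. It derives price bounds on the fuel and redispatch costs (its Lemma 1). It then shows that prices, fuel costs and redispatch costs are monotone along the run (its Lemma 2), and ends with a case distinction in each hour. Lemma 1 above replaces all of these steps. It never asks how an optimal dispatch moves when a unit is removed, so binding output limits and nonunique optima need no separate treatment. It also avoids the allocation lemma of [7] and the polymatroid theory used in [5].

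The new proof also fills a gap. To reach its inequality (22), the argument in [10] needs control of the *difference* $\Delta C_j-C_j$, whereas its Lemma 2 shows only that each term is nondecreasing. For this it appeals to its Lemma 1(i), which asserts that $C_j(p)\le\lambda p$ at the dispatched output whenever the marginal price $\lambda$ exceeds $C_j'(p_j^{\min})$. That assertion can fail when there is a fixed cost. A single unit with cost $10+p^2$ on $[0,2]$ and demand 1 has $\lambda=2$ and fuel cost 11.

The difference in question is $\delta_t$. Inequality (3) with $A=\{j\}$ says precisely that $\delta_t$ cannot decrease as other units are withdrawn.

## VI Conclusions

For convex fuel costs, nonnegative outputs and exact redispatch without ramp or network constraints, the termination bound for unit decommitment follows from one averaging of two dispatches. The proof covers every selection rule and every way of breaking ties. It requires neither smoothness of the fuel costs nor any particular form of the startup costs and up/down restrictions.
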